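# A short proof of the oracle inequality for the elliptical copula factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegkamp and Zhao estimate the correlation matrix of an elliptical copula factor model by nuclear norm penalized least squares on the off-diagonal entries. Their main result is an oracle inequality with leading constant one and a data-driven penalty. We give a short proof for the same estimator under the same hypotheses. One explicit matrix, formed from the noise and the signs of the diagonal errors, replaces the construction of a primal-dual certificate. A deterministic Lipschitz bound for the entrywise sine replaces the second-order analysis of the plug-in estimator. The constant in the estimation error improves from $8$ to $5$, and the exceptional probability from $2\alpha$ to $\alpha$.

## 1. Introduction

### 1.1. Background

Let $X^1,\dots,X^n$, $n\ge2$, be independent copies of a random vector in $\mathbb R^d$ with continuous marginals and an elliptical copula. The population and empirical Kendall's tau matrices are

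$$T=\mathbb E\big[\operatorname{sgn}(X^1-X^2)\operatorname{sgn}(X^1-X^2)^\top\big],\qquad 
\widehat T=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(X^i-X^j)\operatorname{sgn}(X^i-X^j)^\top .$$

Ties have probability zero, and we disregard them. Both $T$ and $\widehat T$ are then *correlation matrices*: they are positive semidefinite with unit diagonal. The copula correlation matrix $\Sigma$ is determined by $T$ [11], and it has a natural plug-in estimator:

$$\Sigma=\sin\big(\tfrac\pi2T\big),\qquad \widehat\Sigma=\sin\big(\tfrac\pi2\widehat T\big).$$

In the factor model, $\Sigma=\Theta^*+V^*$, where $\Theta^*$ is positive semidefinite and close to a matrix of low rank, and $V^*$ is diagonal. Wegkamp and Zhao [16] exploit this structure through a nuclear norm penalized fit to the off-diagonal part of $\widehat\Sigma$. Their main result, [16, Theorem 3.2], is an oracle inequality for the resulting refined estimator.

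Their proof is the only one we know. It first bounds $\widehat\Sigma-\Sigma$ in operator norm; see [5] for an independent bound of this kind and [12] for Gaussian copulas. It then follows the primal-dual certificate method of [8, 17].

### 1.2. Proposed approach

We prove the oracle inequality in three steps.

1. We bound $\widehat T-T$ in operator norm. This step is a condensed form of the argument in [16], with the matrix Chernoff bound carried out by the method of Ahlswede and Winter [1].
2. We pass from $\widehat T$ to $\widehat\Sigma$ by a Lipschitz inequality valid for all correlation matrices. This replaces [16, Lemmas 4.2–4.4] and makes entrywise concentration unnecessary.
3. We test the optimality of the refined estimator against one explicit subgradient. This is the main simplification. It replaces Section 6 and Appendix B of [16], including the contraction estimates and the operator inversion from which the certificate is built.

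Sections 2 and 3 state the results, and Sections 4 and 5 contain the whole proof. No result of [16] is assumed. The appendices are not needed for the main theorem. They recover the companion bounds of [16] with the same or better constants.

### 1.3. Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|M\|_\infty=\max_{i,j}|M_{ij}|$. The inner product is $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. The matrix $M_o$ is $M$ with its diagonal set to zero.

The functions $\operatorname{sgn}$, $\sin$ and $\cos$ act entrywise, with $\operatorname{sgn}0=0$, whereas $\exp$ is the matrix exponential. The Hadamard product is $\circ$, and $M^{\circ k}$ is the $k$th Hadamard power. Thus $M^{\circ0}=J$, the all-ones matrix.

Fix $0<\alpha<1$ and set

$$m=\lfloor n/2\rfloor,\qquad f=\sqrt{\frac{8d\log(2d/\alpha)}{3m}},\qquad C_2=\frac{3\pi^2}{16}.$$

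For either parity of $n$, this $f$ is the $f(n,d,\alpha)$ of [16].

We use three classical facts about matrices.

* *The Golden–Thompson inequality* [2, Section IX.3]: $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ for symmetric $M,N$.
* The function $M\mapsto\operatorname{tr}e^M$ is convex on symmetric matrices [14].
* *Schur's theorems* [7, Chapter 5]: a Hadamard product of correlation matrices is a correlation matrix, and for every correlation matrix $K$ and every $M$,

$$\|K\circ M\|_2\le\|M\|_2. \tag{1.1}$$

## 2. The plug-in estimator

### 2.1. Bounding $\|\widehat T-T\|_2$

Define a deterministic error level and its observable counterpart by

$$b=\max\big\{\sqrt{\|T\|_2}\,f,\ f^2\big\},\qquad 
\widehat b=\tfrac12f^2+\sqrt{\|\widehat T\|_2f^2+\tfrac14f^4}.$$

**Theorem 2.1** ([16, Theorem 2.1]). *With probability at least $1-\alpha$,*

$$\|\widehat T-T\|_2<b\le\widehat b<b+f^2. \tag{2.1}$$

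We give a proof in Section 4.1.

### 2.2. Passing from $\widehat T$ to $\widehat\Sigma$

**Theorem 2.2.** *All $d\times d$ correlation matrices $K,L$ satisfy*

$$\big\|\sin(\tfrac\pi2K)-\sin(\tfrac\pi2L)\big\|_2\le4\|K-L\|_2 .$$

*In particular, $\|\widehat\Sigma-\Sigma\|_2\le4\|\widehat T-T\|_2$.*

The proof is in Section 4.2.

*Remark.* Power series are also combined with (1.1) in [16] and, for one-bit covariance estimation, in [4]. Both works expand the sine around the population matrix and treat the higher-order terms separately. We expand around zero and use the fact that $\widehat T$ is itself a correlation matrix.

## 3. The refined estimator in the factor model

### 3.1. Preliminaries

Write $\Theta^*=\sum_{j=1}^{r^*}\lambda_ju_ju_j^\top$, with $\lambda_1\ge\dots\ge\lambda_{r^*}>0$ and orthonormal $u_j$. For $0\le r\le r^*$, put

$$\Theta_r^*=\sum_{j\le r}\lambda_ju_ju_j^\top,\qquad 
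\gamma_r=\Big\|\sum_{j\le r}u_ju_j^\top\Big\|_\infty ,$$

and let $R$ be the largest $r\le r^*$ with $\gamma_r\le1/9$. Given $\mu>0$, the refined estimator of [16] is

$$\widetilde\Sigma=\widetilde\Theta_o+I,\qquad 
\widetilde\Theta\in\operatorname*{arg\,min}_{\Theta\in\mathbb R^{d\times d}}
\Big\{\tfrac12\|\Theta_o-\widehat\Sigma_o\|_F^2+\mu\|\Theta\|_*\Big\}. \tag{3.1}$$

The objective is continuous and coercive, so a minimizer exists. Our results hold for every minimizer.

### 3.2. Main result

**Theorem 3.1.** *Let*

$$\mu=6\big(\pi\widehat b+C_2f^2\big),\qquad \bar\mu=6\big(\pi b+(\pi+C_2)f^2\big). \tag{3.2}$$

*Then, with probability at least $1-\alpha$,*

$$\|\widetilde\Sigma-\Sigma\|_F^2\le\min_{0\le r\le R}\Big\{\sum_{r<j\le r^*}\lambda_j^2+5r\bar\mu^2\Big\}.$$

The quantities $\mu$, $\bar\mu$ and $R$ are exactly those of [16, Theorem 3.2]. That theorem has $8$ in place of $5$ and holds with probability exceeding $1-2\alpha$, so it follows from Theorem 3.1.

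The proof, in Section 5, rests on a deterministic bound.

**Proposition 3.2.** *Let $\mu>0$ satisfy $\|\widehat\Sigma-\Sigma\|_2\le2\mu/9$. Let $A$ be positive semidefinite of rank $r$, and suppose that the orthogonal projector $P$ onto its range has $P_{ii}\le1/9$ for all $i$. Then the estimator (3.1) satisfies*

$$\|\widetilde\Sigma-\Sigma\|_F^2\le\|A_o-\Sigma_o\|_F^2+5r\mu^2 .$$

The difficulty is that the loss in (3.1) does not see the diagonal of $\widetilde\Theta-A$. We compare our treatment of it with earlier work.

1. In [16], the diagonal is eliminated by finding a subgradient of the penalty at $A$ whose diagonal *vanishes*. This requires solving a linear equation and estimating the solution in two norms. The noiseless analysis of Saunderson et al. [15, Theorem 4.2] also solves for a prescribed diagonal, using matrices $(I-P)D(I-P)$ with $D$ diagonal. Our observation is that the diagonal of the subgradient only needs to have *the same signs* as that of $\widetilde\Theta-A$. A matrix of the form used in [15] achieves this, with $D$ a multiple of the sign pattern itself.

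2. The frame of our argument is that of Koltchinskii, Lounici and Tsybakov [9, Theorem 1]: choose a subgradient depending on the estimator, use monotonicity, and complete a square. Their theorem does not apply here, because it requires the quadratic part of the loss to dominate a multiple of the squared Frobenius norm. Placing the noise in the free block of a subgradient is familiar from proximal denoising [13]. Pairing an error with its own signs is standard for $\ell_1$ penalties, as in [3].

3. Li and Shkolnik [10] study (3.1) under a positive semidefiniteness constraint. They bound the error of the leading eigenspace under a lower bound on the nonzero eigenvalues, which is a different kind of guarantee.

## 4. Proofs for Section 2

### 4.1. Proof of Theorem 2.1

Put $v=\max\{\|T\|_2,f^2\}$, so that $b=f\sqrt v$ and $f^2\le b\le v$. Fix a sign $\pm$, and for $1\le i\le m$ let

$$\xi_i=\operatorname{sgn}(X^{2i-1}-X^{2i}),\qquad Y_i=\pm(\xi_i\xi_i^\top-T)/d .$$

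The $Y_i$ are independent, identically distributed and centered. Both $\xi_i\xi_i^\top$ and $T$ are positive semidefinite with trace $d$, so $\|Y_i\|_2\le1$. Moreover,

$$\mathbb EY_i^2=(dT-T^2)/d^2\preceq(v/d)I .$$

Take $\theta=3b/(4v)\le3/4$. For $|y|\le3/4$ we have $e^y-1-y\le\frac{y^2}{2(1-|y|/3)}\le\frac23y^2$. Hence $\|\mathbb Ee^{\theta Y_i}\|_2\le\exp(2\theta^2v/(3d))$. Removing one summand at a time, by Golden–Thompson and independence, gives

$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_{i=1}^mY_i\Big)\le d\exp\Big(\frac{2m\theta^2v}{3d}\Big).$$

Following Hoeffding [6], average $\sum_iY_i$ over all $n!$ orderings of the sample. The average is $\pm\frac md(\widehat T-T)$. By convexity of the trace exponential, the last bound also holds with this matrix in place of $\sum_iY_i$. Markov's inequality now yields

$$\mathbb P\big\{\lambda_{\max}(\pm(\widehat T-T))\ge b\big\}
\le d\exp\Big(\frac md\big(\tfrac23\theta^2v-\theta b\big)\Big)
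=d\exp\Big(-\frac{3mf^2}{8d}\Big)=\frac\alpha2 .$$

Thus $\|\widehat T-T\|_2<b$ with probability at least $1-\alpha$.

On this event, $v-b\le\|\widehat T\|_2<v+b$. The lower bound is the triangle inequality if $v=\|T\|_2$, and otherwise $v-b=0$. The function $q(x)=x(x-f^2)/f^2$ is strictly increasing on $[f^2,\infty)$, and

$$q(b)=v-b,\qquad q(\widehat b)=\|\widehat T\|_2,\qquad q(b+f^2)=v+b .$$

All three arguments are at least $f^2$, so $b\le\widehat b<b+f^2$. ∎

### 4.2. Proof of Theorem 2.2

For $k\ge1$,

$$K^{\circ k}-L^{\circ k}=\sum_{j=0}^{k-1}K^{\circ j}\circ L^{\circ(k-1-j)}\circ(K-L).$$

By (1.1), this matrix has operator norm at most $k\|K-L\|_2$. Summing the sine series, we obtain the Lipschitz constant

$$\sum_{k\text{ odd}}\frac{(\pi/2)^k}{k!}\,k=\frac\pi2\cosh\frac\pi2=3.94\ldots<4. \qquad\blacksquare$$

## 5. Proof of Theorem 3.1

### 5.1. Proof of Proposition 3.2

Write

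$$E=\widehat\Sigma-\Sigma,\qquad F=\widetilde\Sigma-\Sigma,\qquad \Delta=\widetilde\Theta-A,\qquad Q=I-P .$$

The matrices $E$ and $F$ have zero diagonal. Let $S$ be the diagonal matrix with $S_{ii}=\operatorname{sgn}\Delta_{ii}$, put $t=7\mu/9$, and define

$$H=E+tS,\qquad Z=\mu P+QHQ .$$

Then $\|H\|_2\le\mu$. Since $Z$ is block diagonal with respect to $P$ and $Q$, also $\|Z\|_2\le\mu$. Moreover, $\langle Z,A\rangle=\mu\operatorname{tr}A=\mu\|A\|_*$.

The gradient of the loss in (3.1) at $\widetilde\Theta$ is $F-E$. By optimality, $E-F$ is a subgradient of $\mu\|\cdot\|_*$ at $\widetilde\Theta$. Together with the duality of $\|\cdot\|_2$ and $\|\cdot\|_*$, this gives

$$\langle Z,\Delta\rangle\le\mu\|\widetilde\Theta\|_*-\mu\|A\|_*\le\langle E-F,\Delta\rangle . \tag{5.1}$$

Now consider

$$G=H-Z=P(H-\mu I)+QHP .$$

The two summands on the right are orthogonal, and $\|P\|_F^2=r$. Hence

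$$\|G\|_F^2\le r\|H-\mu I\|_2^2+r\|H\|_2^2\le5r\mu^2 . \tag{5.2}$$

Each coordinate vector $e_i$ has $\|Pe_i\|=\sqrt{P_{ii}}\le1/3$, so

$$|G_{ii}|\le|(PH)_{ii}|+\mu P_{ii}+|(QHP)_{ii}|\le\frac\mu3+\frac\mu9+\frac\mu3=t . \tag{5.3}$$

Since $E-Z=G-tS$, inequalities (5.1) and (5.3) give

$$\langle F,\Delta_o\rangle=\langle F,\Delta\rangle\le\langle E-Z,\Delta\rangle
=\langle G,\Delta\rangle-t\sum_i|\Delta_{ii}|\le\langle G,\Delta_o\rangle . \tag{5.4}$$

Finally, $A_o-\Sigma_o=F-\Delta_o$, and therefore

$$\|F\|_F^2-\|A_o-\Sigma_o\|_F^2=2\langle F,\Delta_o\rangle-\|\Delta_o\|_F^2
\le2\langle G,\Delta_o\rangle-\|\Delta_o\|_F^2\le\|G\|_F^2 . \tag{5.5}$$

The proposition follows from (5.2). ∎

### 5.2. Conclusion of the proof

Work on the event (2.1), which has probability at least $1-\alpha$. There $\mu\le\bar\mu$. Since $\mu\ge6\pi\widehat b\ge18\,\widehat b$, Theorem 2.2 gives

$$\|\widehat\Sigma-\Sigma\|_2\le4\widehat b\le2\mu/9 .$$

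Proposition 3.2 therefore applies to $A=\Theta_r^*$ for every $0\le r\le R$, because the diagonal entries of its projector are at most $\gamma_R\le1/9$. As $\Sigma_o=\Theta_o^*$,

$$\|A_o-\Sigma_o\|_F^2\le\|\Theta_r^*-\Theta^*\|_F^2=\sum_{r<j\le r^*}\lambda_j^2 .$$

Minimizing over $r$ proves Theorem 3.1. ∎

## Appendix A. The plug-in bound with leading constant $\pi$

The bound in [16, Theorem 2.2] has the constant $\pi$ instead of $4$, at the price of a remainder term. We did not need it above. For completeness, here is a shortened version of its proof, based on the same Taylor expansion.

Let $T'$ be any estimator of $T$, and put $M=T'-T$. Then

$$\sin(\tfrac\pi2T')-\Sigma=\tfrac\pi2\cos(\tfrac\pi2T)\circ M+N,\qquad |N_{ij}|\le\tfrac{\pi^2}8M_{ij}^2 .$$

The Taylor coefficients of $1-\sqrt{1-x^2}$ are nonnegative and sum to one. So $J-\cos(\frac\pi2T)$ is a convex combination of Hadamard powers of $\Sigma$, and hence a correlation matrix. By (1.1), the linear term has norm at most $\pi\|M\|_2$. Bounding $\|N\|_2$ by the largest absolute row or column sum of $N$ gives

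$$\big\|\sin(\tfrac\pi2T')-\Sigma\big\|_2\le\pi\|M\|_2+\tfrac{\pi^2}8\min\big\{\|M\|_2^2,\ d\|M\|_\infty^2\big\}. \tag{A.1}$$

For $T'=\widehat T$, Hoeffding's inequality for $U$-statistics [6] states that $\mathbb P\{|M_{ij}|\ge x\}\le2e^{-mx^2/2}$. A union bound over $i<j$ shows that $d\|M\|_\infty^2\le\frac32f^2$ with probability at least $1-\alpha^2/4$. On that event,

$$\|\widehat\Sigma-\Sigma\|_2\le\pi\|\widehat T-T\|_2+C_2f^2 . \tag{A.2}$$

Inequalities (A.1), (A.2) and (2.1) give all the assertions of [16, Theorem 2.2].

## Appendix B. General constants and the diagonal error

Keeping the slack in (5.4) gives the two refinements of the oracle inequality proved in [16]. We use the notation $E,F,\Delta,P,Q$ of Section 5.1, for an arbitrary $\mu>0$ and an arbitrary positive semidefinite $A$ of rank $r$.

**Proposition B.1.** *Let $c\ge1$ and $\gamma=\max_iP_{ii}<1/3$. Put*

$$t=\mu/c-\|E\|_2,\qquad \kappa=(1-3\gamma)t-\gamma\mu-2\sqrt\gamma\,\|E\|_2 .$$

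*If $\kappa\ge0$, then*

$$\|F\|_F^2+2\big(1-\tfrac1c\big)\mu\|Q\widetilde\Theta Q\|_*+2\kappa\sum_i|\Delta_{ii}|
\le\|A_o-\Sigma_o\|_F^2+\Big\{\big(1+\tfrac1c\big)^2+\tfrac1{c^2}\Big\}r\mu^2 .$$

*Proof.* The hypothesis implies $t\ge0$. Define $S,H,Z,G$ as in Section 5.1 with this $t$. Now $\|H\|_2\le\mu/c$, so the first inequality in (5.2) bounds $\|G\|_F^2$ by the last term of the claim. From

$$G=(PE+QEP)+t(PS+SP-PSP)-\mu P$$

we get $|G_{ii}|\le2\sqrt\gamma\|E\|_2+3\gamma t+\gamma\mu=t-\kappa$.

Choose $W$ with $\|W\|_2\le1$ and $\langle W,Q\widetilde\Theta Q\rangle=\|Q\widetilde\Theta Q\|_*$. The matrix $Z+(1-1/c)\mu QWQ$ has operator norm at most $\mu$ and the same inner product with $A$ as $Z$. It may therefore replace $Z$ in (5.1). As $Q\Delta Q=Q\widetilde\Theta Q$, inequality (5.4) becomes

$$\langle F,\Delta_o\rangle+\big(1-\tfrac1c\big)\mu\|Q\widetilde\Theta Q\|_*+\kappa\sum_i|\Delta_{ii}|\le\langle G,\Delta_o\rangle .$$

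Complete the square as in (5.5). ∎

Take $A=\Theta_r^*$. When $\gamma_r<1/(c+3)$, the condition $\kappa\ge0$ rearranges to

$$\mu\ge\Big(\frac1c-\frac{\gamma_r}{1-3\gamma_r}\Big)^{-1}\Big(\frac{2\sqrt{\gamma_r}}{1-3\gamma_r}+1\Big)\|E\|_2 .$$

These are the hypotheses of [16, Corollary 6.8]. That corollary follows, since $(1+1/c)^2+1/c^2\le2(1+2/c)^2$.

Next take $c=1$, $r\le R$, and $\mu$ as in (3.2). With probability at least $1-\alpha-\alpha^2/4$, both (2.1) and (A.2) hold. Then $6\|E\|_2\le\mu'\le\mu\le\bar\mu$, where $\mu'=6(\pi b+C_2f^2)$, and so $\kappa\ge\mu/3$. The matrix $\Theta^*-\Theta_r^*$ has a nonnegative diagonal and trace $\sum_{j>r}\lambda_j$. Hence

$$\sum_i\big|(\widetilde\Theta-\Theta^*)_{ii}\big|\le\min_{0\le r\le R}\Big\{\frac3{2\mu'}\sum_{j>r}\lambda_j^2+\sum_{j>r}\lambda_j+\frac{15}2r\bar\mu\Big\}.$$

This implies [16, Theorem C.2], where the last two coefficients are $3/2$ and $19$.
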